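# A Short Proof of Root-$n$ Consistency for the Debiased Penalty Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Voronin (2025) showed that the value of a feasible, bounded linear program with estimated coefficients can be estimated at the $1/\sqrt n$ rate by minimizing a penalized objective and then discarding the penalty. We prove this theorem in about a page, using only Farkas' lemma and linear programming duality. The constraints that are binding *or violated* at a sample minimizer support a dual-feasible vector of the population problem, so weak duality controls the error. The argument needs no vertices, rank conditions or Hoffman bounds. It gives a finite-sample inequality and extends to penalties that diverge at different rates.

## 1 Introduction

Sharp bounds under partial identification often take the form of a linear program (LP),

$$V=\min_{M\theta\ge c}p'\theta, \tag{1}$$

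whose coefficients are known only up to an error of order $1/\sqrt n$. The plug-in LP may be infeasible, and its value may be inconsistent. Voronin (2025) instead minimizes $p'\theta$ plus $w_n$ times the total violation of the estimated constraints, and reports $p'\hat\theta$ at a minimizer $\hat\theta$. His main result, Theorem 2, states that this *debiased penalty estimator* is $\sqrt n$-consistent whenever $w_n$ diverges more slowly than $\sqrt n$. No constraint qualification is required.

The hard part is the upper bound. Comparing $\hat\theta$ with a population solution bounds $p'\hat\theta-V$ from above only by $O_p(w_n/\sqrt n)$. The original proof removes the factor $w_n$ in four steps:

1. It localizes the sample minimizers using a Hoffman-type bound and a preliminary rate for the penalized value.
2. It lifts the penalized problem to a larger LP and extracts a vertex by a rank computation.
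3. It uses the localization and the KKT conditions to show that the constraints binding at this vertex identify $V$.
4. It passes from vertices to all minimizers by convexity.

A separate appendix adapts these steps to a polyhedral parameter space.

We replace this construction with one observation. Let $A$ index the sample constraints that are binding or violated at $\hat\theta$. Then $p$ must be a *nonnegative* combination of the *population* rows in $A$, since otherwise Farkas' lemma supplies a direction that lowers the sample objective. Weak duality then gives the upper bound in one line. The observation applies to every minimizer and to both types of parameter space.

### Relationship to literature

The estimator and the theorem are due to Voronin (2025), whose proof is the only earlier one we know. We borrow two ideas from that paper, although we invoke none of its results. Our lower bound follows its Appendix B.4, with a dual solution in place of the Hoffman constant. The device of fixing one direction per index set appears in Step 3 of its Appendix B.3, where it shows that $p$ lies in the linear span of the binding rows. Our contribution is to add the violated rows and replace the span with a cone, which makes the rest of that construction unnecessary.

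Exact penalties go back to Eremin (1967) and Zangwill (1967). The principle that a small perturbation of an LP objective creates no new solutions is developed by Mangasarian and Meyer (1979) and Burke and Ferris (1993), and our descent argument is in that spirit. Index sets whose rows generate a cone containing $p$ are a standard tool in sensitivity analysis with a fixed matrix; see Camacho et al. (2023).

Related work studies other procedures. Vasil'ev et al. (1990) obtain errors of the order of the data error for the discrepancy method, with data given in interval form. Budanova and Mbakop (2026) construct confidence intervals of length of order $1/\sqrt n$ by inverting feasibility tests. They also discuss a recent penalized estimator that uses an estimated finite penalty in place of a diverging one.

Section 2 states the assumptions and the two classical facts we use. Section 3 presents the results, and the Appendix contains the proofs.

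## Notation

We write $[q]=\{1,\dots,q\}$, $M_j$ for row $j$ of $M$, $\iota$ for a vector of ones, and $x^+$ for the coordinatewise positive part of $x$. The Euclidean and $\ell_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. The interior and boundary of $\Theta$ are $\mathrm{Int}(\Theta)$ and $\partial\Theta$. We say that $w_n\to\infty$ w.p.a.1 if $\mathbb P[w_n>C]\to1$ for each constant $C$.

## 2 Setup

Fix $p\in\mathbb R^d$, $M\in\mathbb R^{q\times d}$ and $c\in\mathbb R^q$. Let $\Theta_I=\{\theta:M\theta\ge c\}$, and let $\mathcal S$ be the solution set of (1). The following two assumptions are the hypotheses of Voronin's Theorem 2.

**Assumption 1 (Coefficients).** i) $\Theta_I$ is nonempty and contained in a known compact set $\Theta\subseteq\mathbb R^d$; ii) the entries of $\hat M_n-M$ and $\hat c_n-c$ are $O_p(1/\sqrt n)$.

**Assumption 2 (Parameter space).** Either i) $\mathcal S\subseteq\mathrm{Int}(\Theta)$, or ii) $\Theta$ is a polytope.

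For a penalty $w\ge0$, define

$$\hat L(\theta)=p'\theta+w\,\iota'(\hat c_n-\hat M_n\theta)^+,\qquad \hat{\mathcal S}(w)=\arg\min_{\theta\in\Theta}\hat L(\theta).$$

The debiased penalty estimator is the largest value of $p'\theta$ on the nonempty compact set $\hat{\mathcal S}(w_n)$.

Under Assumption 2.ii we follow Voronin's convention that the inequalities defining $\Theta$ appear, without error, among the rows of both $(M,c)$ and $(\hat M_n,\hat c_n)$. This loses no generality, since appending them changes neither $\Theta_I$ nor the values of $\hat L$ on $\Theta$.

To measure the estimation error, fix $R\ge1$ with $\|\theta\|\le R$ on $\Theta$, and let

$$\varepsilon_n=\|\hat c_n-c\|_1+R\sum_{j\in[q]}\|(\hat M_n-M)_j\|.$$

Assumption 1.ii says that $\varepsilon_n=O_p(1/\sqrt n)$.

### 2.1 Two classical facts

Both facts can be found in Schrijver (1986, Chapter 7).

**LP duality.** If (1) is feasible with a finite value, there is a $\lambda^*\ge0$ with $M'\lambda^*=p$ and $c'\lambda^*=V$.

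**Farkas' lemma.** For each $A\subseteq[q]$ and $v\in\mathbb R^d$, exactly one of the following exists:

- a *multiplier* $\lambda\in\mathbb R^q$, with $\lambda\ge0$, $\lambda_j=0$ for $j\notin A$, and $M'\lambda=v$;
- a *direction* $h\in\mathbb R^d$, with $M_jh\ge0$ for $j\in A$, and $v'h=-1$.

We call either vector a *certificate* for $(A,v)$. Certificates involve only population quantities.

## 3 Estimation

### 3.1 Rate of the debiased penalty estimator

We obtain the rate from a deterministic inequality.

**Proposition 1.** *Under Assumptions 1.i and 2, there are constants $K\ge1$ and $\eta>0$, depending only on $(p,M,c,\Theta)$, such that whenever $w\ge2K$ and $w\varepsilon_n<\eta$,*

$$-4K\varepsilon_n\le p'\hat\theta-V\le K\varepsilon_n\qquad\text{for all }\hat\theta\in\hat{\mathcal S}(w).$$

**Theorem 1 (Voronin, 2025, Theorem 2).** *Let Assumptions 1 and 2 hold. If the possibly random penalty satisfies $w_n\to\infty$ w.p.a.1 and $w_n=o_p(\sqrt n)$, then*

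$$\max_{\theta\in\hat{\mathcal S}(w_n)}|p'\theta-V|=O_p(1/\sqrt n).$$

**Remark 1.** By Proposition 1, the penalty need not diverge. It is enough that $w_n=o_p(\sqrt n)$ and $\mathbb P[w_n\ge2K]\to1$.

**Remark 2.** The original proof also shows that the constraints binding at a vertex solution form a "nice face," a property Voronin later uses for inference. That property is not part of the theorem, and we neither use nor reprove it.

The proof needs a nonnegative multiplier, because weak duality fails without the sign restriction. The next example shows why the violated constraints must be included to get one.

**Example 1 (Binding constraints are not enough).** Minimize $\theta\in\Theta=[-1,1]$ subject to $\theta\ge b$ and $-2\theta\ge0$, where $b=0$ and $\hat b_n>0$. For $w>1$, the function $\theta+w(\hat b_n-\theta)^++2w\theta^+$ is minimized only at $0$. The only binding sample constraint is $-2\theta\ge0$, and it represents $p=1$ with the negative coefficient $-1/2$. The violated constraint $\theta\ge\hat b_n$ represents $p$ with coefficient $1$.

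### 3.2 Extensions and limitations

Nothing in this subsection is needed for Theorem 1. Voronin notes that $p$ may be estimated and that the penalty may vary across constraints. Our argument covers both cases, even when the ratios of the penalties are unbounded.

**Proposition 2.** *Let Assumptions 1 and 2 hold, and let $\|\hat p_n-p\|=O_p(1/\sqrt n)$. Let $w_n\in\mathbb R^q_+$ satisfy $\min_jw_{n,j}\to\infty$ w.p.a.1 and $\max_jw_{n,j}=o_p(\sqrt n)$. Then $|\hat p_n'\hat\theta-V|=O_p(1/\sqrt n)$, uniformly over the minimizers $\hat\theta$ of $\hat p_n'\theta+w_n'(\hat c_n-\hat M_n\theta)^+$ on $\Theta$.*

**Remark 3.** Voronin's version for unknown $\Theta$, in which $\hat L$ is minimized over $\mathbb R^d$, also follows. Apply Proposition 1 with a closed ball $\Theta$ that contains $\Theta_I$ in its interior. Step 1 of the proof shows that all minimizers over the ball are interior, so they minimize the convex function $\hat L$ over $\mathbb R^d$. The set of global minimizers is convex, meets the ball and avoids its boundary. It therefore equals $\hat{\mathcal S}(w)$.

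Assumption 2 cannot be replaced by convexity of $\Theta$.

**Example 2 (Curved boundary).** Let $\Theta=\{(x,y,z)\in[0,1]^3:z^2\le xy\}$, which is compact and convex. Minimize $x$ subject to $0\le x\le1$, $y=0$ and $z=b$, writing each equality as two inequalities. Take $b=0$ and $\hat b_n=1/\sqrt n$, so that Assumption 1 holds and $V=0$. On $\Theta$,

$$\hat L=x+wy+w|z-\hat b_n|\ge2\sqrt w\,z+w|z-\hat b_n|,$$

with equality exactly when $x=\sqrt w\,z$ and $y=z/\sqrt w$. For $4<w\le n$, the unique minimizer is therefore $\hat b_n(\sqrt w,1/\sqrt w,1)$. The estimation error is $\sqrt{w_n/n}$, which is not $O(1/\sqrt n)$ when $w_n\to\infty$.

## Appendix A Proofs

### A.1 Proof of Proposition 1

We drop the subscript $n$. Let $\pi(\theta)=c-M\theta$ and $\nu(\theta)=\iota'\pi(\theta)^+$, with sample versions $\hat\pi$ and $\hat\nu$. By the definition of $\varepsilon$, for all $\theta\in\Theta$ and $h\in\mathbb R^d$,

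$$|\hat\nu(\theta)-\nu(\theta)|\le\|\hat\pi(\theta)-\pi(\theta)\|_1\le\varepsilon,\qquad \|(\hat M-M)h\|_1\le\varepsilon\|h\|. \tag{2}$$

Fix $\theta^*\in\mathcal S$, a dual solution $\lambda^*$, and one certificate for $(A,p)$ for each of the $2^q$ sets $A\subseteq[q]$. Let $K\ge1$ bound the norms of $\lambda^*$ and of these certificates.

Choose $\eta\in(0,1/K]$. Under Assumption 2.i, take it small enough that

$$\max\{p'\theta-V,\ \nu(\theta)\}\ge2\eta\qquad\text{on }\partial\Theta. \tag{3}$$

This is possible because the left side is continuous and positive outside $\mathcal S$, while $\partial\Theta$ is compact and disjoint from $\mathcal S$.

Now let $w\ge2K$, $w\varepsilon<\eta$ and $\hat\theta\in\hat{\mathcal S}(w)$.

**Step 1 (Lower bound).** Since $\hat L(\hat\theta)\le\hat L(\theta^*)$ and $\nu(\theta^*)=0$, (2) gives

$$p'\hat\theta-V+w\nu(\hat\theta)\le2w\varepsilon. \tag{4}$$

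By duality,

$$p'\hat\theta-V=-\lambda^{*\prime}\pi(\hat\theta)\ge-K\nu(\hat\theta). \tag{5}$$

Hence $(w-K)\nu(\hat\theta)\le2w\varepsilon$, so $\nu(\hat\theta)\le4\varepsilon$. Substituting into (5) gives $p'\hat\theta-V\ge-4K\varepsilon$.

As $w\ge2$, both $p'\hat\theta-V$ and $\nu(\hat\theta)$ are at most $2w\varepsilon<2\eta$. Under Assumption 2.i, (3) therefore implies $\hat\theta\in\mathrm{Int}(\Theta)$.

**Step 2 (Upper bound).** Let $A=\{j:\hat\pi_j(\hat\theta)\ge0\}$. Suppose that the certificate for $(A,p)$ is a direction $h$, and move from $\hat\theta$ to $\hat\theta+th$ for a small $t>0$. The sample constraints outside $A$ remain slack. For $j\in A$ we have $M_jh\ge0$, so $\hat\pi_j^+$ increases by at most $t|(\hat M_j-M_j)h|$. By (2),

$$\hat L(\hat\theta+th)-\hat L(\hat\theta)\le t\left(p'h+w\|(\hat M-M)h\|_1\right)\le t(-1+Kw\varepsilon)<0.$$

Moreover, $\hat\theta+th\in\Theta$ for small $t$. Under Assumption 2.i, this holds because $\hat\theta$ is interior. Under Assumption 2.ii, each inequality defining $\Theta$ is either slack at $\hat\theta$ or belongs to $A$, in which case $M_jh\ge0$ preserves it. This contradicts the optimality of $\hat\theta$.

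The certificate is therefore a multiplier $\lambda$. It satisfies $V=\lambda'M\theta^*\ge\lambda'c$. It also satisfies $\lambda'\hat\pi(\hat\theta)\ge0$, since it is nonnegative and supported on $A$. Thus, by (2),

$$p'\hat\theta-V\le\lambda'(M\hat\theta-c)\le\lambda'\big(\hat\pi(\hat\theta)-\pi(\hat\theta)\big)\le K\varepsilon. \qquad\blacksquare \tag{6}$$

### A.2 Proof of Theorem 1

Since $w_n\varepsilon_n=o_p(1)$, the event $\{w_n\ge2K,\ w_n\varepsilon_n<\eta\}$ has probability tending to one. On this event, Proposition 1 bounds the maximum in the theorem by $4K\varepsilon_n=O_p(1/\sqrt n)$. The maximum is measurable because it is upper semicontinuous in $(\hat M_n,\hat c_n,w_n)$: the set of minimizers has a closed graph and $\Theta$ is compact. $\blacksquare$

### A.3 Proof of Proposition 2

Let $\hat L$ denote the objective in the proposition, and write $\underline w=\min_jw_j$ and $\overline w=\max_jw_j$. Add $R\|\hat p-p\|$ to $\varepsilon$. Fix a certificate for every pair $(A,v)$ with $v\in\{p,-M_1',\dots,-M_q'\}$, and choose $K$ and $\eta$ as in Appendix A.1 for this larger finite family. We work on the event

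$$\underline w\ge K(2+\|p\|),\qquad \overline w\varepsilon<\eta,$$

whose probability tends to one.

Let $\hat\theta$ be any minimizer. Comparing it with $\theta^*$ gives $p'\hat\theta-V+\underline w\,\nu(\hat\theta)\le2\overline w\varepsilon$. By (5) and $\underline w-K\ge1$, both $p'\hat\theta-V$ and $\nu(\hat\theta)$ are below $2\eta$. So $\hat\theta$ is again interior under Assumption 2.i.

Define $A$ as in Step 2, and let $B=\{j:\hat\pi_j(\hat\theta)>0\}\subseteq A$. Suppose that the certificate for some $(A,v)$ is a direction $h$. As before, $\hat\theta+th\in\Theta$ for small $t>0$. The constraints in $B$ remain violated, so the computation in Step 2 sharpens to

$$0\le\frac{\hat L(\hat\theta+th)-\hat L(\hat\theta)}{t}\le p'h-\sum_{j\in B}w_jM_jh+K\overline w\varepsilon.$$

Each term in the sum is nonnegative, and $K\overline w\varepsilon<1$. If $v=p$, then $p'h=-1$ and the right side is negative. If $v=-M_k'$ with $k\in B$, then $M_kh=1$ and the right side is less than $K\|p\|-\underline w+1<0$.

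For these $v$, the certificate must therefore be a multiplier $\lambda$. As in (6),

$$v'(\hat\theta-\theta^*)\le\lambda'(M\hat\theta-c)\le K\varepsilon.$$

Taking $v=p$ gives $p'\hat\theta-V\le K\varepsilon$. Taking $v=-M_k'$ gives $\pi_k(\hat\theta)\le M_k(\theta^*-\hat\theta)\le K\varepsilon$ for $k\in B$. For $k\notin B$, (2) gives $\pi_k(\hat\theta)\le\varepsilon$. Hence $\nu(\hat\theta)\le qK\varepsilon$, and (5) yields $p'\hat\theta-V\ge-qK^2\varepsilon$. Since $|(\hat p-p)'\hat\theta|\le\varepsilon$, we obtain $|\hat p'\hat\theta-V|\le(qK^2+1)\varepsilon=O_p(1/\sqrt n)$. $\blacksquare$
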